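\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\setlist[enumerate]{itemsep=2pt, topsep=3pt, label={\upshape (\roman*)}}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\aA}{\mathcal A}
\newcommand{\eE}{\mathcal E}
\newcommand{\gG}{\mathcal G}
\newcommand{\wW}{\mathcal W}
\newcommand{\Xsf}{\mathsf X}
\newcommand{\Ysf}{\mathsf Y}
\newcommand{\Zsf}{\mathsf Z}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
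\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Solving Dynamic Programs up to an Unknown Isomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
    An increasing transformation of values can make a dynamic program much
    easier to approximate, but the right transformation depends on the
    solution. We study what can be achieved without knowing it. We construct a
    discretization that commutes with all such transformations. For discounted
    programs, its error is bounded by the piecewise linear interpolation error
    under the best transformation plus a one-dimensional discretization term,
    up to a factor $2/(1-\beta)$. We then find the exact order of complexity
    when the value function on $[0,1]^d$ is an unknown increasing bi-Lipschitz
    transformation of a $C^s$ function with positive partial derivatives, under
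    fixed derivative bounds and for $d, s \geq 2$. For each discount factor
    $\beta \in (1/2, 1)$, with no restriction on the number of actions,
    accuracy $\epsilon$ requires inspecting $\Theta(\epsilon^{-1-(d-1)/s})$
    states. By comparison, $\Theta(\epsilon^{-d/s})$ states are needed when the
    transformation is known, and any fixed linear basis needs
    $\Omega(\epsilon^{-d})$ elements.
\end{abstract}

\maketitle

\section{Introduction}

Dynamic programs with continuous states are usually solved by applying the
Bellman operator at finitely many states and filling in the remaining values by
approximation. The accuracy of this procedure depends on the curvature of the
value function (see, e.g., \citealp{santos1998}). Curvature, however, depends on
the units in which value is measured, while optimal behavior does not.

\citet{sz2026} make this observation precise. They call two dynamic programs
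isomorphic when an order isomorphism conjugates their policy operators, and they
show that solving one such program solves the other. In a multisector business
cycle model, they find that an exponential change of units reduces numerical
error roughly a hundredfold. The parameters of their transformation are tuned to
the closed-form value function of that model. In the problems that call for
numerical methods, no such formula exists. This raises the question of how much
of the gain is available to someone who knows that a good transformation exists
but does not know what it is.

In this paper we answer that question in two steps. First we show that the
choice of units can be avoided. We construct a discretization that sends
programs related by an increasing change of units to programs related in the
same way. It places nodes along the edges of a triangulation and uses only the
ranking of the values at those nodes. If the program is discounted in some
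units, which need not be known, then fitted value iteration converges. Its error
is controlled by the piecewise linear interpolation error under the \emph{best}
transformation, plus the oscillation of the value function between adjacent
nodes (Theorems~\ref{t:inv} and~\ref{t:oracle}). These results need no
smoothness, concavity or monotonicity in the state.

Second, we determine what ignorance of the transformation costs. Consider
discounted programs on $[0,1]^d$ with value function $G \circ w$. Here $w$ is
$C^s$ with positive partial derivatives, $G$ is increasing and bi-Lipschitz,
both obey fixed bounds, and $d, s \geq 2$. We count the states at which an
algorithm inspects the model, allowing it to see all actions at each one. For
every discount factor $\beta \in (1/2, 1)$, the number needed for accuracy
$\epsilon$ has exact order $\epsilon^{-1-(d-1)/s}$ (Theorems~\ref{t:upper}
and~\ref{t:lower}). The upper bound is attained by fitted value iteration with
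an operator that commutes with all changes of units. The lower bound covers all
adaptive randomized algorithms. It holds already for additive Markov decision
processes, with a number of actions that grows as $\epsilon$ falls.

Table~\ref{tab:rates} compares this rate with two benchmarks. Its last column
treats the case where the curvature of $G$ is at most $K$. Of the factor
$K^{d/2}$ saved by knowing the right transformation, a factor $K^{(d-1)/2}$ can
be saved without knowing it, and the remaining $K^{1/2}$ cannot. The penalty is
dynamic in origin: the value functions in question can be recovered more
cheaply from their own point values, and the lower bound fails when $\beta$ is
small.

\begin{table}[ht]
    \caption{Cost of accuracy $\epsilon$ for the classes of
        Section~\ref{ss:model}, with $\beta \in (1/2,1)$ fixed}
    \label{tab:rates}
    \small
    \begin{tabular}{lcc}
        \toprule
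        & $G$ bi-Lipschitz & $s=2$, \; $1 \leq K \leq 1/\epsilon$ \\
        \midrule
        Fixed linear basis (dimension)
            & $\Omega(\epsilon^{-d})$ & $\Omega(K^{d/2}\epsilon^{-d/2})$ \\
        Best algorithm, $G$ unknown (states)
            & $\Theta(\epsilon^{-1-(d-1)/s})$
            & $\Theta(K^{1/2}\epsilon^{-d/2})$ \\
        Best algorithm, $G$ known (states)
            & $\Theta(\epsilon^{-d/s})$ & $\Theta(\epsilon^{-d/2})$ \\
        \bottomrule
    \end{tabular}
\end{table}

Our setting is the abstract dynamic programming framework of \citet{ss2025}.
Other transformations of the Bellman equation are studied by \citet{ma2021}
and, in reinforcement learning, by \citet{fatemi2022}. In these papers, as in
\citet{sz2026}, the transformation is supplied by the user. Our convergence
arguments follow the analysis of nonexpansive approximation in
\citet{gordon1995} and \citet{stachurski2008}. The max--min form of our first
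operator is that of a quasiconcave envelope, and the fact that such operators
commute with increasing transformations is familiar from mathematical morphology
\citep{matheron1975}. What we add is the placement of nodes and the resulting
comparison with every choice of units.

This paper also contributes to the complexity theory of dynamic programming.
\citet{chow1989} and \citet{rust1997} impose regularity on the primitives,
whereas we impose it only on the solution. In this respect the closest work is
that of \citet{weisz2021} and \citet{weisz2022}, who assume that optimal values
are linear in known features and show that planning can be much harder than
regression. From \citet{weisz2021} we take the idea of giving each of many
nearly orthogonal candidate solutions its own action. Two related static
problems are estimation of composite functions \citep{juditsky2009} and
approximation of a single level set \citep{bachoc2021}. To our knowledge, the
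complexity of dynamic programming under an unknown transformation has not
previously been determined.

We proceed as follows. Section~\ref{s:prelim} fixes terminology.
Section~\ref{s:inv} introduces the invariant discretization and bounds its
error. Section~\ref{s:comp} states the complexity results and
Section~\ref{s:concl} concludes. Longer proofs are in the appendix.

\section{Preliminaries}\label{s:prelim}

Let the state space $\Xsf \subset \RR^d$ be a compact convex polytope with
nonempty interior. For an interval $I \subset \RR$, let $V(I)$ be the set of
Borel functions that map $\Xsf$ into a compact subset of $I$. We give $V(I)$ the
pointwise order and write $\|\cdot\|$ for the supremum norm.

A \emph{program} is a pair $\aA = (V(I), \{T_\sigma\}_{\sigma \in \Sigma})$ in
which each policy operator $T_\sigma$ is an order-preserving self-map on $V(I)$
and each $v \in V(I)$ has a \emph{greedy} policy, meaning a $\sigma$ with
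$T_\sigma v \geq T_\tau v$ for all $\tau \in \Sigma$. The \emph{Bellman
operator} is $Tv := \max_\sigma T_\sigma v$. The program is \emph{max-stable} if
\begin{enumerate}
    \item each $T_\sigma$ has a unique fixed point $v_\sigma$,
    \item $v \leq T_\sigma v$ implies $v \leq v_\sigma$, and
        $v \geq T_\sigma v$ implies $v \geq v_\sigma$, and
    \item $T$ has a fixed point.
\end{enumerate}
In this case $\{v_\sigma\}$ has a greatest element $v^*$, called the \emph{value
function}. It is the only fixed point of $T$, and $v_\sigma = v^*$ exactly when
$\sigma$ is $v^*$-greedy \citep[Theorem~4.1]{sz2026}.

Given $\beta \in (0,1)$, we call $\aA$ \emph{$\beta$-discounted} if $I$ is
closed in $\RR$ and $\|T_\sigma u - T_\sigma v\| \leq \beta \|u - v\|$ for all
$u$, $v$ and $\sigma$. Then $V(I)$ is complete and $T$ is also a
$\beta$-contraction. Such a program is max-stable: (i) and (iii) follow from
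Banach's theorem, and (ii) follows by iterating the inequality.

A \emph{scale} is a continuous and strictly increasing map $F \colon I \to \RR$.
Writing $Fv$ for $F \circ v$, each scale defines a program
\begin{equation*}
    \aA^F := \bigl( V(F(I)), \{F \, T_\sigma F^{-1}\} \bigr),
\end{equation*}
which is isomorphic to $\aA$. We call it a \emph{representative} of $\aA$. If
one of $\aA$ and $\aA^F$ is max-stable then so is the other, their optimal
policies agree, and their value functions are $v^*$ and $Fv^*$
\citep[Theorem~5.1]{sz2026}.

\begin{example}\label{eg:mdp}
    A Markov decision process (MDP) with finitely many actions, bounded Borel
    rewards $r$ and transition kernel $P$ has policy operators
    \begin{equation*}
        (T_\sigma v)(x)
        = r(x, \sigma(x)) + \beta \int v(y) \, P(x, \sigma(x), dy),
    \end{equation*}
    indexed by Borel maps from states to actions. It is a $\beta$-discounted
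    program on $V(\RR)$.
\end{example}

\begin{example}\label{eg:mkp}
    Multiplicative Kreps--Porteus preferences lead to the operators
    $T_\sigma v = r_\sigma \cdot (P_\sigma v^\nu)^{\beta/\nu}$ on
    $V((0, \infty))$, where $\nu \neq 0$ and $\ln r$ is bounded. The
    representative under $F = \ln$ is a risk-sensitive MDP
    \citep[Section~6.3]{sz2026}, which is $\beta$-discounted.
\end{example}

\begin{remark}
    A scale is the same at every state, as in the numerical application of
    \citet{sz2026}. Some restriction of this kind is needed for our question to
    have content, since the order isomorphism $v \mapsto v - v^*$ makes any
    value function zero.
\end{remark}

\section{Invariant Approximation}\label{s:inv}

In this section we fix a triangulation of $\Xsf$ into finitely many simplices
and let $L$ be piecewise linear interpolation from its vertices. Running fitted
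value iteration on $\aA^F$ and converting back to the original units amounts to
iterating $L_F T$, where
\begin{equation*}
    L_F := F^{-1} L F.
\end{equation*}
Different scales give different operators $L_F$ and different errors. We seek
one operator that competes with all of them.

\subsection{Definition and Properties}

Divide every edge of the triangulation into $m$ equal \emph{segments} and let
$\Zsf$ be the set of their endpoints. For $x$ in a simplex $S$, put
\begin{equation}\label{eq:q}
    (Qu)(x) := \max \Bigl\{ \, \min_{y \in Y} u(y) \; : \;
        Y \subset \Zsf \cap S, \;\; x \in \conv Y \Bigr\}.
\end{equation}
The choice of $S$ does not matter. Indeed, discarding the points of $Y$ outside
the smallest face containing $x$ keeps $x$ in $\conv Y$ and cannot lower the
minimum. The function $Qu$ is upper semicontinuous and takes values in
$u(\Zsf)$, so $Q$ maps $V(I)$ into itself.

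Linear interpolation replaces $x$ by a lottery over vertices with mean $x$ and
takes the expected value. The operator $Q$ values each lottery over
$\Zsf \cap S$ with mean $x$ by its worst outcome, and picks the best lottery.
One can compute $(Qu)(x)$ by sorting the node values and bisecting on them, with
one linear feasibility problem per step. The number of nodes grows linearly in
$m$, whatever the dimension.

Since \eqref{eq:q} involves only maxima and minima of values of $u$, the
operator $Q$ is order-preserving and satisfies
\begin{equation}\label{eq:qprop}
    \|Qu - Qv\| \leq \max_{\Zsf} |u - v|
    \quad \text{and} \quad
    QF = FQ \;\text{ for every scale } F.
\end{equation}
We call $\aA_Q := (V(I), \{Q T_\sigma\})$ the \emph{fitted program}.

\begin{theorem}[Invariance]\label{t:inv}
    For any program $\aA$, the following statements hold.
    \begin{enumerate}
        \item $\aA_Q$ is a program with Bellman operator $QT$.
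        \item $(\aA^F)_Q = (\aA_Q)^F$ for every scale $F$.
        \item If $\aA^H$ is $\beta$-discounted for some scale $H$, then $\aA_Q$
            is max-stable, and its value function $v_Q$ obeys
            $\|H (QT)^k v - H v_Q\| \leq \beta^k \|Hv - Hv_Q\|$ for all $v$ and
            $k$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    Since $Q$ is order-preserving, a $v$-greedy policy for $\aA$ is $v$-greedy
    for $\aA_Q$. This gives (i). Part (ii) is the identity
    $QFT_\sigma F^{-1} = FQT_\sigma F^{-1}$. Under the hypothesis of (iii),
    \eqref{eq:qprop} shows that $(\aA^H)_Q$ is $\beta$-discounted. By (ii) it is
    a representative of $\aA_Q$, with Bellman operator $HQTH^{-1}$. Both claims
    in (iii) follow.
\end{proof}

The scale $H$ plays no part in the computation. For instance, the program in
Example~\ref{eg:mkp} can be fitted in its original units.

\subsection{Accuracy}

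For a bounded function $u$ on $\Xsf$, let $\omega(u)$ be the largest oscillation
of $u$ over a segment. If $u$ is Lipschitz, then $\omega(u) = O(1/m)$. Also set
\begin{equation*}
    \eE(u) := \max_S \; \inf_{G, \, \ell} \;
        \sup_{x \in S} |u(x) - G(\ell(x))|,
\end{equation*}
where $S$ runs over the simplices, $\ell$ over affine functions and $G$ over
nondecreasing functions on $\ell(S)$. Thus $\eE(u)$ measures how far $u$ is,
simplex by simplex, from a monotone transformation of an affine function.

\begin{lemma}\label{l:q}
    For every bounded $u$ we have $\|Qu - u\| \leq 2 \eE(u) + \omega(u)$.
\end{lemma}

\begin{proof}
    Fix a simplex $S$, a point $x \in S$ and a function $g = G \circ \ell$ as
    above. Let $e := \sup_S |u - g|$. If $x \in \conv Y$, then
    $\ell(y) \leq \ell(x)$ for some $y \in Y$, and so
    $\min_Y u \leq g(y) + e \leq g(x) + e$. Hence $(Qu)(x) \leq u(x) + 2e$.

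    For the reverse inequality, note that $x$ lies in the polytope
    $\{y \in S : \ell(y) \geq \ell(x)\}$. This polytope is the intersection of
    $S$ with at most one half-space, so each of its vertices $p$ lies on an edge
    of $S$. For each $p$, choose a segment of $S$ containing $p$, and let $Y$
    collect the endpoints of these segments. Then $x \in \conv Y$. If $y \in Y$
    is an endpoint of the segment chosen for $p$, then
    \begin{equation*}
        u(y) \geq u(p) - \omega(u) \geq g(x) - e - \omega(u)
        \geq u(x) - 2e - \omega(u).
    \end{equation*}
    Hence $(Qu)(x) \geq u(x) - 2e - \omega(u)$. Now take the infimum over $g$.
\end{proof}

\begin{theorem}[Comparison with all representatives]\label{t:oracle}
    If $\aA^H$ is $\beta$-discounted for some scale $H$, then
    \begin{equation}\label{eq:oracle}
        \|H v_Q - H v^*\|
        \leq \frac{2 \eE(Hv^*) + \omega(Hv^*)}{1 - \beta}.
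    \end{equation}
    Moreover, $\eE(Hv^*) \leq \inf_F \|H L_F v^* - H v^*\|$, where the infimum
    is over all scales.
\end{theorem}

\begin{proof}
    Let $\hat T := HTH^{-1}$, $u^* := Hv^*$ and $u_Q := Hv_Q$. Then
    $u^* = \hat T u^*$ and, by Theorem~\ref{t:inv}, $u_Q = Q \hat T u_Q$.
    Therefore
    \begin{equation*}
        \|u_Q - u^*\|
        \leq \|Q \hat T u_Q - Q \hat T u^*\| + \|Qu^* - u^*\|
        \leq \beta \|u_Q - u^*\| + \|Qu^* - u^*\|,
    \end{equation*}
    and Lemma~\ref{l:q} gives \eqref{eq:oracle}. On each simplex, $H L_F v^*$ is
    the increasing function $H \circ F^{-1}$ applied to the affine function
    $LFv^*$. This proves the second claim.
\end{proof}

The usual error bound for iteration with $L_F T$ is
$\|H L_F v^* - Hv^*\|/(1-\beta)$, and it requires $H L_F H^{-1}$ to be
nonexpansive. Up to the factor $2$ and the term $\omega$, the operator $Q$
achieves this bound for all $F$ at once. It does so even when the best $F$
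differs from one simplex to the next.

\begin{example}
    Let $\Xsf$ be a simplex of asset positions. Suppose that $\aA$ is
    $\beta$-discounted and that $v^*(x) = G(p \cdot x)$ for an unknown price
    vector $p$ and an unknown nondecreasing Lipschitz function $G$. Take $\Xsf$
    itself as the only simplex. Then $\eE(v^*) = 0$, so at most
    $(m+1)d(d+1)/2$ nodes give an error of at most
    $\operatorname{Lip}(v^*) \operatorname{diam}(\Xsf) / (m(1-\beta))$.
\end{example}

\section{Complexity}\label{s:comp}

The operator $Q$ pays for its invariance with extra nodes along the edges. In
this section we show that no algorithm can avoid a cost of this kind, and we
find its exact order at every integer degree of smoothness $s \geq 2$.

\subsection{Programs and Queries}\label{ss:model}

From now on $\Xsf = [0,1]^d$ and $I = \RR$. Fix integers $d, s \geq 2$ and a
number $K \in [1, \infty]$. Let
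\begin{itemize}
    \item $\wW_s$ be the set of $w \in C^s(\Xsf)$ with
        $1/2 \leq \partial_i w \leq 2$ for all $i$ and
        $|\partial^\alpha w| \leq 1$ for $2 \leq |\alpha| \leq s$, and
    \item $\gG_K$ be the set of $G \colon \RR \to \RR$ whose difference
        quotients lie in $[1/2, 2]$ and which, if $K < \infty$, have a
        $K$-Lipschitz derivative.
\end{itemize}
We call a $\beta$-discounted program \emph{admissible} if $v^* = G \circ w$ for
some $G \in \gG_K$ and $w \in \wW_s$. The representative under $F = G^{-1}$ then
has the smooth value function $w$. When $K = \infty$, the function $v^*$ itself
can have a dense set of kinks.

A \emph{query} at a state $x$ reveals the maps $v \mapsto (T_\sigma v)(x)$ for
all $\sigma$. For an MDP, it reveals the reward and the transition law of every
action at $x$. Fitted value iteration on $n$ nodes uses $n$ queries, however
many iterations are run. An algorithm knows $d$, $s$, $K$, $\beta$ and the
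policy set. It may randomize, and may choose each query in light of earlier
answers.

Let $N(\epsilon)$ be the least $n$ such that some algorithm, on every admissible
program, makes at most $n$ queries and returns a function within $\epsilon$ of
$v^*$ in the supremum norm with probability at least $2/3$. Define
\begin{equation*}
    \mu(\epsilon) := \min \bigl\{ 1/\epsilon, \, (K/\epsilon)^{1/2} \bigr\}
    \quad \text{and} \quad
    \Phi(\epsilon) := \epsilon^{-(d-1)/s} \, \mu(\epsilon).
\end{equation*}

\subsection{The Cost of an Unknown Scale}

The next two theorems are our main results. None of their constants depends on
$K$.

\begin{theorem}[Upper bounds]\label{t:upper}
    Let $\beta$ and $\epsilon$ lie in $(0,1)$.
    \begin{enumerate}
        \item $N(\epsilon) \leq C \, \Phi(\epsilon)$, where $C$ depends only on
            $d$, $s$ and $\beta$.
        \item If $s = 2$, then $N(\epsilon) \leq C \, \Phi((1-\beta)\epsilon)$,
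            where $C$ depends only on $d$.
    \end{enumerate}
    Both bounds are attained by deterministic fitted value iteration on nodes
    chosen in advance. When $K = \infty$, the approximation operators commute
    with every scale.
\end{theorem}

Part (ii) uses $Q$. Part (i) uses an operator that locates each level set along
a family of lines and then interpolates the locations. When $K = \infty$, either
method can be run on any representative of an admissible program, and the
iterates agree after a change of units. The proof is in
Appendix~\ref{app:upper}.

\begin{theorem}[Lower bound]\label{t:lower}
    For each $\beta_0 \in (1/2, 1)$ there are $c, \epsilon_0 > 0$, depending
    only on $d$, $s$ and $\beta_0$, such that
    \begin{equation*}
        N(\epsilon) \geq c \, \Phi((1-\beta)\epsilon)
        \quad \text{for all } \beta \in [\beta_0, 1)
        \text{ and } \epsilon \in (0, \epsilon_0].
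    \end{equation*}
    The bound holds even for admissible MDPs with finitely many actions and
    known transition laws. It also holds if the algorithm need only estimate
    $v^*(0)$ within $\epsilon$, or name an action that attains the maximum in
    the Bellman equation at the state $0$ within $(1-\beta)\epsilon$.
\end{theorem}

Thus $N(\epsilon)$ has exact order $\Phi(\epsilon)$ for each fixed
$\beta \in (1/2, 1)$. For $s = 2$ the dependence on the discount factor is also
sharp. For example, when $s = 2$ and $K = \infty$,
\begin{equation*}
    N(\epsilon) = \Theta \bigl( ((1-\beta)\epsilon)^{-(d+1)/2} \bigr)
    \quad \text{uniformly in } \beta \in [\beta_0, 1).
\end{equation*}

The idea behind Theorem~\ref{t:lower} is as follows. A small bump in $w$ raises
value on a small cell. A small bump in $G$ raises value on a thin slab around a
level set. On the intersection of the two, value rises twice as much. When
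$\beta > 1/2$, the option of moving to such intersections next period is
valuable enough to account for the rise on the rest of the cell and the slab.
Hence rewards need to change only on the intersections, which are tiny, and an
algorithm must search for them. The proof is in Appendix~\ref{app:lower}.

\subsection{Benchmarks}

The following result supplies the other entries of Table~\ref{tab:rates} and
shows that Theorem~\ref{t:lower} needs some restriction on $\beta$. It is proved
in Appendix~\ref{app:bench}.

\begin{proposition}\label{p:bench}
    The following statements hold as $\epsilon \to 0$, uniformly in $K$.
    \begin{enumerate}
        \item A linear space of bounded Borel functions that approximates every
            admissible value function within $\epsilon$ has dimension
            $\Omega(\mu(\epsilon)^d)$.
        \item Fix $\beta \in (0,1)$. If the algorithm is told $G$, then the
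            number of queries needed in the worst case is
            $\Theta(\epsilon^{-d/s})$.
        \item Every admissible value function can be recovered within $\epsilon$
            from its values at $O(\epsilon^{-d/s} + \mu(\epsilon))$ points
            chosen in advance. Moreover, there is a $\beta_1 > 0$, depending
            only on $d$ and $s$, such that
            $N(\epsilon) = O(\epsilon^{-d/s} + \mu(\epsilon))$ whenever
            $\beta \leq \beta_1$.
    \end{enumerate}
\end{proposition}

When $s \leq d$ we have $\mu(\epsilon) \leq \epsilon^{-d/s}$. In that case
ignorance of $G$ leaves the order of complexity unchanged for
$\beta \leq \beta_1$. For $\beta > 1/2$ and $K = \infty$, it multiplies the
complexity by a factor of order $\epsilon^{-(1-1/s)}$.

\section{Conclusion}\label{s:concl}

We constructed a discretization of dynamic programs that does not depend on the
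units of value, and compared its error with that of linear interpolation in the
best units. For programs whose value function is smooth and strictly increasing
in an unknown bi-Lipschitz scale, and for discount factors above $1/2$, we found
the exact order of the number of states that must be inspected.

Several questions remain. Our lower bound uses about as many actions as queries,
and programs with few actions may be easier. We have not shown that $1/2$ is the
exact threshold for the discount factor, and our bounds are sharp in $\beta$
only for $s = 2$. Finally, we count states and do not charge for maximization or
integration, so the running time of these methods in applications is a matter
for numerical study.

\appendix

\section{Remaining Proofs}

Below, $C$ denotes a constant that may change from line to line. Unless stated
otherwise, it depends only on $d$ and $s$. Note that
$\mu(\delta) \geq \delta^{-1/2} \geq \delta^{-1/s}$ for $\delta \leq 1$, and
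that multiplying $\delta$ by a constant changes $\mu(\delta)$ and $\Phi(\delta)$
by at most constant factors, uniformly in $K$.

\subsection{Auxiliary Results}

Let $v = G \circ w$ with $G \in \gG_K$ and $w \in \wW_s$. The difference
quotients of $v$ in each coordinate lie in $[1/4, 4]$. If $K < \infty$, then
$\nabla v$ is $CK$-Lipschitz. Using the first fact when
$\mu(\delta) = 1/\delta$ and the second otherwise gives the next lemma.

\begin{lemma}\label{l:line}
    Linear interpolation of $v$ between two points at distance at most
    $\sqrt d / \mu(\delta)$ has error at most $C \delta$.
\end{lemma}

The following lemma reduces our upper bounds to approximation problems.

\begin{lemma}\label{l:fvi}
    Let $\Ysf \subset \Xsf$ be finite and nonempty, and let $R$ map functions on
    $\Ysf$ into $V(\RR)$. Suppose that $\lambda \beta < 1$, $e > 0$ and
    \begin{equation}\label{eq:stable}
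        \|Ru - v\| \leq \lambda \max_{\Ysf} |u - v| + e
    \end{equation}
    for all $u$ and all $v = G \circ w$ with $G \in \gG_K$ and $w \in \wW_s$.
    Then, using only the queries in $\Ysf$, finitely many iterations of $RT$
    solve every admissible program within $2e/(1 - \lambda\beta)$.
\end{lemma}

\begin{proof}
    Fix $y \in \Ysf$. Let $v_0$ be the constant function equal to the fixed
    point of the contraction $t \mapsto (Tt)(y)$ on $\RR$. Since $v^*$
    oscillates by at most $4d$,
    \begin{equation*}
        \|v_0 - v^*\| \leq |v_0(y) - v^*(y)| + 4d
        \leq \beta \|v_0 - v^*\| + 4d,
    \end{equation*}
    so $\|v_0 - v^*\| \leq 4d/(1-\beta)$. By \eqref{eq:stable}, the iterates
    $v_{k+1} := RTv_k$ obey
    $\|v_{k+1} - v^*\| \leq \lambda\beta \|v_k - v^*\| + e$. The claim follows.
\end{proof}

\subsection{Proofs of the Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{t:upper}(ii)]
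    Fix $\delta \in (0,1)$ and let $n := \lceil \delta^{-1/2} \rceil$. Cut
    $\Xsf$ into $n^d$ equal cubes and each cube into $d!$ simplices in the
    standard way. There are at most $Cn^d$ edges, each of length at most
    $\sqrt d / n$. Let $\Ysf$ divide every edge into
    $\lceil \mu(\delta)/n \rceil$ equal parts. Since $n \leq 2\mu(\delta)$, we
    have $|\Ysf| \leq C n^{d-1} \mu(\delta) \leq C \Phi(\delta)$.

    Let $Q$ be the operator \eqref{eq:q} with $m := \lceil 1/(n\delta) \rceil$.
    Define $R$ by interpolating linearly along the edges from $\Ysf$ to the
    nodes of $Q$, and then applying $Q$. When $K = \infty$ the first step is
    void and $R = Q$.

    Let $v = G \circ w$. On each simplex, $w$ is within $C\delta$ of an affine
    function, so $\eE(v) \leq C\delta$. Also
    $\omega(v) \leq C/(nm) \leq C\delta$. Both steps of $R$ are nonexpansive, so
    Lemmas~\ref{l:q} and~\ref{l:line} give \eqref{eq:stable} with $\lambda = 1$
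    and $e = C\delta$. Now apply Lemma~\ref{l:fvi}, taking $\delta$ to be a
    small multiple of $(1-\beta)\epsilon$.
\end{proof}

For part (i) we start with a planar construction, in which points are written
$(a, z) \in [0,1]^2$. Fix $\delta > 0$ with $\rho := \delta^{1/s} \leq 1/4$. Let
$m := \lceil 1/\delta \rceil$ and $Z_m := \{0, 1/m, \ldots, 1\}$.

\begin{lemma}\label{l:plane}
    For each $\eta \in (0, 1/32]$ there are a set $\Gamma \subset [0,1]$ with
    $|\Gamma| \leq C/(\eta\rho)$ and an operator $R_2$, from functions on
    $\Gamma \times Z_m$ to functions on $[0,1] \times Z_m$, with the following
    properties.
    \begin{enumerate}
        \item $(R_2 u)(a,z)$ is one of the values of $u$ and is Borel in
            $(u, a)$. Moreover, $R_2$ commutes with every scale.
        \item Let $v = G \circ w$, where $G \in \gG_\infty$ and $w$ obeys the
            bounds defining $\wW_s$ on $[0,1]^2$. If $|u - v| \leq \Delta$ on
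            $\Gamma \times Z_m$, then
            $|R_2 u - v| \leq (1 + 64\eta)\Delta + C\delta$ on
            $[0,1] \times Z_m$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    \emph{Step 1: the grid.} Let $n \geq 4s$ be an integer, to be chosen of
    order $1/\eta$. Let $\Gamma$ consist of
    \begin{itemize}
        \item the multiples of $\rho/n$ in $[0,1]$,
        \item the multiples of $r/n$ in $[0, 2r]$, for each
            $r \in \{\rho/2, \rho/4, \ldots\}$ with $r \geq \delta/2$, and
        \item the images of all these points under $a \mapsto 1 - a$.
    \end{itemize}
    Then $|\Gamma| \leq Cn(1/\rho + \log(1/\delta)) \leq Cn/\rho$.

    Fix $(a, z) \in [0,1] \times Z_m$ and let
    $J := [a - (1-z)\rho, \, a + z\rho] \cap [0,1]$. This interval contains $a$.
    Either its length $|J|$ equals $\rho$, or it has $0$ or $1$ as an endpoint.
    If $|J| < \delta$, we let $a_0$ be that endpoint and set
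    $(R_2 u)(a,z) := u(a_0, z)$. The error is then at most $\Delta + 4\delta$.

    Assume from now on that $|J| \geq \delta$. Then every point of $J$ is within
    $|J|/n$ of $\Gamma \cap J$. This is clear if $|J| = \rho$. Otherwise, use
    the value of $r$ with $r \leq |J| < 2r$.

    \emph{Step 2: the weights.} Let $a_0$ be the point of $\Gamma \cap J$
    nearest to $a$. Let $a_1, \ldots, a_s$ be the points of $\Gamma \cap J$
    nearest to $s$ equally spaced points of $J$, endpoints included. Ties are
    broken to the left. Since $n \geq 4s$, the points $a_1, \ldots, a_s$ are at
    least $|J|/(2s)$ apart. Hence their Lagrange basis polynomials $\pi_i$, of
    degree $s-1$, satisfy $|\pi_i'| \leq C/|J|$ on $J$. Put
    $\theta_i := \pi_i(a) - \pi_i(a_0)$. Then $\sum_i |\theta_i| \leq C/n$, and
    we choose $n$ so that this is at most $\eta$. Every polynomial $\pi$ of
    degree less than $s$ obeys
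    \begin{equation}\label{eq:repro}
        \pi(a_0) + \sum_{i=1}^s \theta_i \, \pi(a_i) = \pi(a).
    \end{equation}

    \emph{Step 3: the operator.} For $\tau \in \RR$, let $\zeta_i(\tau)$ be the
    least $z' \in Z_m$ with $u(a_i, z') \geq \tau$, or $1$ if there is none.
    Call $\tau$ \emph{attainable} if $u(a_0, 0) \geq \tau$, or if there is a
    $z' \in Z_m$ with
    \begin{equation}\label{eq:attain}
        u(a_0, z') \geq \tau
        \quad \text{and} \quad
        z' + \sum_{i=1}^s \theta_i \, \zeta_i(\tau) \leq z.
    \end{equation}
    Let $(R_2 u)(a,z)$ be the greatest attainable $\tau$. Attainability depends
    on $u$ and $\tau$ only through the set $\{u \geq \tau\}$. It holds for
    $\tau \leq \min u$ and fails for $\tau > \max u$. So the greatest attainable
    $\tau$ exists and is a value of $u$. The points $a_i$ and the weights
    $\theta_i$ are Borel in $a$, and (i) follows.

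    \emph{Step 4: the level curve.} Let $\tau_0 := v(a,z)$. The partial
    derivatives of $w$ lie in $[1/2, 2]$ and $\rho \leq 1/4$, so
    $w(a', 0) \leq w(a,z) \leq w(a', 1)$ for all $a' \in J$. Hence there is a
    function $\xi \colon J \to [0,1]$ with $\xi(a) = z$ and
    $v(a', \xi(a')) = \tau_0$. Its graph is a level curve of $w$, so implicit
    differentiation gives $|\xi^{(s)}| \leq C$. By Taylor's theorem and
    \eqref{eq:repro}, there is a $C_1$, depending only on $s$, such that
    \begin{equation}\label{eq:xi}
        \Bigl| \xi(a_0) + \sum_i \theta_i \, \xi(a_i) - z \Bigr|
        \leq C_1 \rho^s = C_1 \delta.
    \end{equation}
    Next, fix $\tau$ and let $b := 4(|\tau - \tau_0| + \Delta)$. The slopes of
    $v$ in $z$ are at least $1/4$. So, for $z' \in Z_m$, the inequality
    $u(a_i, z') \geq \tau$ fails when $z' < \xi(a_i) - b$ and holds when
    $z' \geq \xi(a_i) + b$. Therefore
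    $|\zeta_i(\tau) - \xi(a_i)| \leq b + \delta$. Combining this with
    \eqref{eq:xi} and $\eta \leq 1/32$, we find that whenever
    $|\tau - \tau_0| = \Delta + t$ with $t \geq 0$,
    \begin{equation}\label{eq:key}
        \Bigl| \xi(a_0) + \sum_i \theta_i \, \zeta_i(\tau) - z \Bigr|
        \leq \frac t8 + 8\eta\Delta + (C_1 + 1)\delta.
    \end{equation}

    \emph{Step 5: the error.} Let $t_0 := 64\eta\Delta + 8(C_1 + 2)\delta$.
    Suppose first that $\tau = \tau_0 + \Delta + t$ is attainable, with $t > 0$.
    If $u(a_0, z') \geq \tau$, then $v(a_0, z') \geq \tau_0 + t$, and so
    $z' \geq \xi(a_0) + t/4 > 0$. Hence \eqref{eq:attain} holds for some such
    $z'$. With \eqref{eq:key}, this gives
    $t/4 \leq t/8 + 8\eta\Delta + (C_1+1)\delta$, and so $t \leq t_0$.

    Now let $\tau := \tau_0 - \Delta - t_0$. Every $z' \in Z_m$ with
    $z' \geq \xi(a_0) - t_0/4$ has $v(a_0, z') \geq \tau_0 - t_0$, and hence
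    $u(a_0, z') \geq \tau$. Take the least such $z'$. If it is $0$, then $\tau$
    is attainable. Otherwise $z' \leq \xi(a_0) - t_0/4 + \delta$, and
    \eqref{eq:key} yields
    \begin{equation*}
        z' + \sum_i \theta_i \, \zeta_i(\tau)
        \leq z - \frac{t_0}{8} + 8\eta\Delta + (C_1 + 2)\delta = z.
    \end{equation*}
    So $\tau$ is attainable in this case too. We have shown that
    $|(R_2 u)(a,z) - \tau_0| \leq \Delta + t_0$, which is (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}(i)]
    Choose $\eta \in (0, 1/32]$, depending only on $d$ and $\beta$, such that
    $\lambda := (1 + 64\eta)^{d-1}$ obeys $\lambda\beta < 1$. Take $\Gamma$ from
    Lemma~\ref{l:plane}, let $m_0 := \lceil \mu(\delta) \rceil$, and set
    \begin{equation*}
        \Ysf := \Gamma^{d-1} \times \{0, 1/m_0, \ldots, 1\}.
    \end{equation*}
    Then $|\Ysf| \leq C \eta^{-(d-1)} \Phi(\delta)$. Given $u$ on $\Ysf$, we
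    build $Ru$ in three stages.

    First, interpolate linearly in $x_d$ to get a function on
    $\Gamma^{d-1} \times Z_m$. This stage is void when $K = \infty$. Second, for
    $j = 1, \ldots, d-1$ in turn, apply $R_2$ in the variables $(x_j, x_d)$ with
    the other variables held fixed. After step $j$ the function is defined on
    $[0,1]^j \times \Gamma^{d-1-j} \times Z_m$. Third, extend to $\Xsf$ by
    rounding $x_d$ down to $Z_m$.

    The result is bounded and Borel, and $R$ commutes with every scale when
    $K = \infty$. By Lemma~\ref{l:line} and the Lipschitz bound on $v$, the
    first and third stages each add at most $C\delta$ to the error. By
    Lemma~\ref{l:plane}, each step of the second stage multiplies the error by
    at most $1 + 64\eta$ and adds at most $C\delta$. Hence \eqref{eq:stable}
    holds with $e = C\delta$. Now apply Lemma~\ref{l:fvi}, taking $\delta$ to be
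    a small multiple of $(1 - \lambda\beta)\epsilon$.
\end{proof}

\subsection{Proof of the Lower Bound}\label{app:lower}

Fix $\beta_0 \in (1/2, 1)$ and set $\gamma := \beta_0 - 1/2$ and
$\ell(x) := x_1 + \cdots + x_d$. In this subsection constants may depend on $d$,
$s$ and $\beta_0$. We write $Pf$ for the integral of $f$ under a distribution
$P$. The first step is to construct the candidate value functions.

\begin{lemma}\label{l:family}
    There are $c_0, \delta_0 > 0$ with the following property. For each
    $\delta \in (0, \delta_0]$ there is a finite family of at least
    $c_0 \Phi(\delta)$ triples $(G_h, w_h, P_h)$, where $G_h \in \gG_K$,
    $w_h \in \wW_s$ and $P_h$ is a distribution on $\Xsf$, such that the
    functions $e_h := G_h \circ w_h - \ell$ satisfy
    \begin{enumerate}
        \item $0 \leq e_h \leq 2\delta$ and $e_h(0) = 0$,
        \item the sets $E_h := \{e_h > \delta\}$ are pairwise disjoint, and
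        \item $P_h e_h = 2\delta$, while $P_h e_{h'} \leq \gamma\delta$ for
            $h' \neq h$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    \emph{Step 1: parameters.} Let $D := d - 1 + s$ and
    $k := \lceil 2D/\gamma \rceil$. Let $c \in (0, 1/(12k)]$ be a constant, to
    be fixed in Step~4. For small $\delta$, Bertrand's postulate gives a prime
    $p$ with $c\delta^{-1/s}/2 \leq p \leq c\delta^{-1/s}$. Put
    $q := \lfloor c\mu(\delta)/p \rfloor$. Since
    $\mu(\delta) \geq \delta^{-1/s}$, we have $q \geq 1$, and hence
    \begin{equation}\label{eq:pq}
        c\mu(\delta)/2 \leq pq \leq c\mu(\delta).
    \end{equation}
    Also $q \leq c/(\delta p) \leq c(2/c)^s p^{s-1}$. Given $c$, we choose
    $\delta_0 \leq 1$ so small that $p \geq k$ and $q \leq p^s$.

    \emph{Step 2: cells and slots.} We use the coordinates
    $x' := (x_1, \ldots, x_{d-1})$ and $t := \ell(x)$. The region where
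    $x' \in [0, 1/(2d)]^{d-1}$ and $t \in [1/2, 1]$ is contained in $\Xsf$.
    Divide
    \begin{itemize}
        \item $[0, 1/(2d)]^{d-1}$ into $p^{d-1}$ equal open cubes $U_i$,
        \item $[1/2, 1]$ into $kp$ equal open intervals $\Lambda_{b,j}$, called
            \emph{layers}, where $b \in \{1, \ldots, k\}$ and
            $j \in \ZZ/p\ZZ$, and
        \item the middle third of each layer into $q$ equal open intervals
            $\Lambda_{b,j,l}$, called \emph{slots}, where
            $l \in \{1, \ldots, q\}$.
    \end{itemize}
    The sets $\{x' \in U_i, \, t \in \Lambda_{b,j}\}$ are called \emph{cells}.

    For each cell, take a smooth function
    $\phi_{b,j,i} \colon \Xsf \to [0,1]$ with compact support in the cell. We
    require it to equal $1$ when $x'$ is the center of $U_i$ and $t$ is in the
    middle two thirds of $\Lambda_{b,j}$. For each slot, take a smooth function
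    $\chi_{b,j,l} \colon \RR \to [0,1]$ with compact support in the slot, equal
    to $1$ at its midpoint. Rescaling two fixed functions, we can arrange that
    \begin{equation}\label{eq:bumps}
        |\partial^\alpha \phi_{b,j,i}| \leq C p^s \;\; (|\alpha| \leq s),
        \qquad
        |\chi_{b,j,l}'| \leq Cpq,
        \qquad
        |\chi_{b,j,l}''| \leq C(pq)^2,
    \end{equation}
    where $C$ depends only on $d$, $s$ and $k$.

    \emph{Step 3: the code.} We choose layers by means of a Reed--Solomon code
    \citep{reed1960}. There are $p^D \geq p^{d-1} q$ polynomials over
    $\ZZ/p\ZZ$ of degree at most $D$ with zero constant term. Assign a different
    one, $f_{i,l}$, to each pair $(i, l)$. The index $h$ runs over all triples
    $(i, l, j)$ with $j \in \ZZ/p\ZZ$. By \eqref{eq:pq}, the number of indices
    is $p^d q \geq (c/2)^d \Phi(\delta)$.

    For $h = (i,l,j)$, let $j_b(h) := j + f_{i,l}(b)$. We call the $k$ intervals
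    $\Lambda_{b, j_b(h)}$ the layers of $h$. Distinct indices give distinct
    polynomials $j + f_{i,l}$, and $1, \ldots, k$ are distinct modulo $p$. Hence
    two distinct indices share at most $D$ layers.

    \emph{Step 4: the functions.} For $h = (i,l,j)$, define
    \begin{equation*}
        \phi_h := \sum_{b=1}^k \phi_{b, j_b(h), i},
        \qquad
        \chi_h := \sum_{b=1}^k \chi_{b, j_b(h), l},
    \end{equation*}
    and set $w_h := \ell + \delta\phi_h$ and $G_h(t) := t + \delta\chi_h(t)$.
    The terms in each sum have disjoint supports. From the choice of $p$ and
    from \eqref{eq:pq},
    \begin{equation*}
        \delta p^s \leq c^s,
        \qquad \delta pq \leq c,
        \qquad \delta (pq)^2 \leq c^2 K.
    \end{equation*}
    In view of \eqref{eq:bumps}, we can therefore fix $c$ so small that
    $w_h \in \wW_s$ and $G_h \in \gG_K$.

    \emph{Step 5: verification.} We have
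    $e_h = \delta(\phi_h + \chi_h \circ w_h)$. If $\ell(x)$ is not in a layer of
    $h$, then $\phi_h(x) = 0$ and $w_h(x) = \ell(x)$, so $e_h(x) = 0$. Claim (i)
    follows.

    For (ii), we show that a point $x \in E_h$ determines $h = (i,l,j)$. Both
    $\phi_h(x)$ and $\chi_h(w_h(x))$ are positive. In particular, $x$ lies in a
    cell. This cell determines $i$, an index $b$ and the residue
    $j' := j_b(h)$. It also determines the number
    $w_h(x) = \ell(x) + \delta\phi_{b,j',i}(x)$. The slot containing this number
    determines $l$. Finally, $j = j' - f_{i,l}(b)$.

    For (iii), let $y_{h,b}$ be the point at which $x'$ is the center of $U_i$
    and $t + \delta$ is the midpoint of $\Lambda_{b, j_b(h), l}$. Since
    $\delta p \leq c \leq 1/(12k)$, the shift $\delta$ is at most one sixth of
    the length of a layer. So $t$ lies in the middle two thirds of
    $\Lambda_{b, j_b(h)}$. Hence $\phi_h = 1$, $w_h = t + \delta$ and
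    $e_h = 2\delta$ at $y_{h,b}$. Let $P_h$ be uniform on
    $y_{h,1}, \ldots, y_{h,k}$. Then $P_h e_h = 2\delta$. If $h' \neq h$, then
    $e_{h'}$ vanishes at all but at most $D$ of these points, so
    $P_h e_{h'} \leq 2\delta D/k \leq \gamma\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
    Let $\epsilon_0 := \gamma\delta_0/3$ and
    $\delta := 3(1-\beta)\epsilon/\gamma$, so that $\delta \leq \delta_0$. Take
    the family from Lemma~\ref{l:family} and label its members
    $h = 1, \ldots, M$.

    \emph{The programs.} We define MDPs $\aA_0, \aA_1, \ldots, \aA_M$, each with
    action set $\{0, 1, \ldots, M\}$. In all of them, action $a$ draws the next
    state from $P_a$, where $P_0$ is the point mass at the origin. Rewards have
    the form
    \begin{equation*}
        r(x,a) = \ell(x) - \beta P_a \ell + g(x,a).
    \end{equation*}
    In $\aA_0$ we set $g(x,0) := 0$ and
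    \begin{equation*}
        g(x,a) := \min\{e_a(x), \delta\} - 2\beta\delta + \gamma\delta
        \qquad (a = 1, \ldots, M).
    \end{equation*}
    Since $2\beta \geq 1 + 2\gamma$, these terms obey
    \begin{equation}\label{eq:g}
        g(x,a) \leq -\gamma\delta \qquad (a = 1, \ldots, M).
    \end{equation}
    For $h \geq 1$, the program $\aA_h$ is the same as $\aA_0$ except for action
    $h$, where we set $g(x,h) := e_h(x) - 2\beta\delta + \gamma\delta$. Thus
    $\aA_h$ and $\aA_0$ give the same answer to every query outside $E_h$.

    \emph{Their solutions.} In $\aA_0$ we have
    $r(x,a) + \beta P_a \ell - \ell(x) = g(x,a)$. By \eqref{eq:g}, the value
    function is $\ell$, action $0$ is optimal, and every other action falls
    short by at least $\gamma\delta$.

    In $\aA_h$, consider $v := \ell + e_h + 3\epsilon$. Since
    $3(1-\beta)\epsilon = \gamma\delta$,
    \begin{equation*}
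        r(x,a) + \beta P_a v - v(x)
        = g(x,a) + \beta P_a e_h - e_h(x) - \gamma\delta.
    \end{equation*}
    For $a = h$ the right side is zero, because $P_h e_h = 2\delta$. For $a = 0$
    it equals $-e_h(x) - \gamma\delta \leq -\gamma\delta$. For any other $a$ it
    is at most $-\gamma\delta$, by \eqref{eq:g} and
    $P_a e_h \leq \gamma\delta$. Hence $v$ is the value function, action $h$ is
    optimal, and every other action falls short by at least $\gamma\delta$. As
    $v = (G_h + 3\epsilon) \circ w_h$, all $M+1$ programs are admissible.

    \emph{The query count.} The values of $\aA_0$ and $\aA_h$ at the origin
    differ by $3\epsilon$, and $\gamma\delta > (1-\beta)\epsilon$. So, for each
    of the tasks in the theorem, no output is correct for both $\aA_0$ and
    $\aA_h$.

    Take an algorithm that makes at most $n$ queries and succeeds with
    probability at least $2/3$ on each of these programs, and run it on $\aA_0$.
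    The sets $E_h$ are disjoint, so one of them is queried with probability at
    most $n/M$. Fix that $h$. With probability at least $2/3 - n/M$, the run
    avoids $E_h$ and its output is correct for $\aA_0$. On this event, the run
    on $\aA_h$ with the same random choices gives the same output, which is
    wrong for $\aA_h$. Therefore $2/3 - n/M \leq 1/3$, and so
    $n \geq M/3 \geq c_0\Phi(\delta)/3$. Since $\delta$ is a constant multiple
    of $(1-\beta)\epsilon$, the theorem follows.
\end{proof}

\subsection{Proofs of the Benchmark Results}\label{app:bench}

Every $v = G \circ w$ with $G \in \gG_K$ and $w \in \wW_s$ is an admissible
value function. Indeed, it is the value function of the MDP with a single action
that pays $v(x) - \beta v(0)$ and moves to the origin.

\begin{proof}[Proof of Proposition~\ref{p:bench}(i)]
    We use the orthogonality argument of \citet{barron1993}. Let
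    $n := \lfloor \mu(\epsilon)/40 \rfloor$, which is positive for small
    $\epsilon$. The functions $G_\pm(t) := t \pm 3\epsilon\sin(2\pi nt)$ lie in
    $\gG_K$. For $\xi \in \{n, \ldots, 2n\}^d$, the function
    $w_\xi(x) := \xi \cdot x/n$ lies in $\wW_s$.

    Suppose that the linear space $U$ approximates each $G_\pm \circ w_\xi$
    within $\epsilon$. Then it approximates $6\epsilon\sin(2\pi\xi \cdot x)$
    within $2\epsilon$. So each of the orthonormal functions
    $\sqrt 2\sin(2\pi\xi \cdot x)$ is within $\sqrt 2/3$ of $U$ in $L^2$, and
    its projection onto $U$ has squared norm at least $7/9$. By Bessel's
    inequality these squared norms sum to at most $\dim U$. Hence
    $\dim U \geq (7/9)(n+1)^d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:bench}(ii)]
    For the lower bound, let $G$ be the identity. There are
    $\Omega(\epsilon^{-d/s})$ smooth bumps of height $3\epsilon$, with disjoint
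    supports not containing the origin, each of which can be added to
    $x_1 + \cdots + x_d$ without leaving $\wW_s$. Apply the query count from the
    proof of Theorem~\ref{t:lower} to the corresponding single-action MDPs.

    For the upper bound, let $\eta := (1-\beta)/6$ and allow constants to depend
    on $\beta$. Suppose that we have $u \in V(\RR)$ with
    $\|u - v^*\| \leq \Delta$. We show that $C(1 + \Delta^{-d/s})$ queries
    reduce this bound to $(\beta + 3\eta)\Delta$. Starting from the function
    $v_0$ in Lemma~\ref{l:fvi} and summing a geometric series then gives the
    result.

    Write $v^* = G \circ w$. Choose any $w_0 \in \wW_s$ with
    $\|G \circ w_0 - u\| \leq \Delta$; one exists, since $w$ qualifies. The
    unknown function $f := w - w_0$ has $\|f\| \leq 4\Delta$, and its
    derivatives of order $s$ are bounded by $2$. Let
    $r := \min\{1, \Delta^{1/s}\}$. On any cube of side $r$, the Taylor
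    polynomial of $f$ of degree $s-1$ is bounded by $C\Delta$. By equivalence of
    norms on polynomials, its gradient is bounded by $C\Delta/r$, and hence so
    is $\nabla f$. We can therefore cut $\Xsf$ into at most $Cr^{-d}$ cubes,
    chosen without knowledge of $f$, on each of which $f$ oscillates by at most
    $\eta\Delta$.

    For $x \in \Xsf$ and $|t| \leq 4\Delta$, let
    $\psi_x(t) := G(w_0(x) + t) - G(w_0(x))$. These functions are known, are
    $2$-Lipschitz and vanish at zero. After rescaling by $\Delta$, they lie in a
    fixed compact subset of $C[-4,4]$. So we can select at most $C$ points in
    each cube such that every $x$ in the cube has a selected point $y$ with
    $\sup_t |\psi_x(t) - \psi_y(t)| \leq \eta\Delta$. Let $y(x)$ be the first
    such point. Query all selected points and set
    \begin{equation*}
        u'(x) := G(w_0(x)) + (Tu)(y) - G(w_0(y)),
        \quad \text{where } y = y(x).
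    \end{equation*}
    Then $u'$ is bounded and Borel, and
    \begin{equation*}
        |u'(x) - v^*(x)|
        \leq |(Tu)(y) - v^*(y)| + |\psi_y(f(y)) - \psi_x(f(x))|
        \leq \beta\Delta + 3\eta\Delta. \qedhere
    \end{equation*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:bench}(iii)]
    Let $v = G \circ w$ and $\mathbf 1 := (1, \ldots, 1)$. As in the classical
    construction of a utility function, define $f \colon \Xsf \to [0,1]$ by
    $w(f(x)\mathbf 1) = w(x)$. By the inverse function theorem, the derivatives
    of $f$ up to order $s$ are bounded by $C$. We have $v = g \circ f$, where
    $g(t) := v(t\mathbf 1)$ has slopes in $[d/4, 4d]$.

    Let $\Pi$ be tensor product interpolation of degree $s-1$ on each of
    $\lceil \delta^{-1/s} \rceil^d$ equal cubes. Let $\Ysf$ consist of the nodes
    of $\Pi$ together with $\lceil \mu(\delta) \rceil + 1$ equally spaced points
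    on the diagonal, endpoints included. Suppose that $|u - v| \leq \Delta$ on
    $\Ysf$. By Lemma~\ref{l:line}, linear interpolation of $u$ along the
    diagonal gives a function $\hat g$ within $\Delta + C\delta$ of $g$. At each
    node $y$ of $\Pi$, let $\hat f(y)$ minimize $|\hat g(t) - u(y)|$ over
    $t \in [0,1]$. Then $|g(\hat f(y)) - g(f(y))| \leq 4\Delta + C\delta$, and
    so $|\hat f(y) - f(y)| \leq C(\Delta + \delta)$.

    Truncate $\Pi\hat f$ to $[0,1]$ and compose with $\hat g$ to obtain $Ru$.
    Since $\Pi$ has norm at most $C$ and $\|\Pi f - f\| \leq C\delta$, we get
    $\|Ru - v\| \leq \lambda(\Delta + \delta)$ for some $\lambda \geq 1$
    depending only on $d$ and $s$. Take $\delta$ to be a small multiple of
    $\epsilon$. The case $\Delta = 0$ proves the first claim. The second follows
    from Lemma~\ref{l:fvi} with $\beta_1 := 1/(2\lambda)$.
\end{proof}

\end{document}
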